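# Mini-Batch EM for Mixtures of Experts Leaves the True Parameters at Every Fixed Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mixture of Experts (MoE) uses a learned router to divide its inputs among several models. For the symmetric mixture of two linear experts, Fruytier, Mokhtari and Sanghavi showed that population Expectation Maximization (EM) is Mirror Descent, deduced local linear convergence, and left open the extension to mini-batches. We show that the natural extension, convergence to a noise floor that shrinks with the batch size, is false. In every dimension $d\ge2$, at every signal-to-noise ratio, and for every fixed batch size $n\ge d+6$, EM on fresh batches spends a vanishing fraction of its time near the true parameters. This holds even if it starts at the truth and its steps are damped by a constant factor. If the experts are known, the norm of the router grows at least linearly along most iterations. We also determine the batch size that prevents the failure: for a run of $T$ iterations, $n=\Theta(\log T)$ is necessary and sufficient. The cause is a one-sided heavy tail in the M-step of the router.

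## 1 Introduction

Mixtures of Experts [JJNH91, JJ94] combine several predictors through a router that chooses a predictor for each input. The choice is unobserved, so EM is a natural training method. Each iteration computes the posterior of the choice, then refits the router and the experts by solving two separate problems.

Fruytier, Mokhtari and Sanghavi [FMS24] explained the behavior of this method through Mirror Descent (MD). Their sharpest results concern symmetric mixtures of two experts. There, population EM is exactly MD with unit step size, and it converges linearly near the truth when the missing information matrix has eigenvalues below one. They name guarantees for stochastic and mini-batch EM as an open direction [FMS24, Section 4.2].

Experience with stochastic gradient methods suggests the form of such a guarantee. With batch size $n$ and constant step size $\eta$, one expects

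$$\mathbb E\,\mathcal L(\theta^t)-\mathcal L(\theta^*)\le(\text{a term that vanishes as }t\to\infty)+(\text{a noise floor}),\tag{1}$$

with a floor that vanishes as $n\to\infty$ or $\eta\to0$. In this paper we show that no such bound holds for EM on fresh batches. The failure occurs in the well-specified Gaussian model of [FMS24], for every true parameter with distinct experts.

**Main Contributions:** Our main finding is that the true parameters are only metastable under mini-batch EM.

1) In Theorem 4.1, we show that the expected fraction of the first $T$ iterates lying near the truth is at most $e^{Cn}T^{-\gamma}$, for a constant $\gamma>0$. By Corollary 4.2, the long-run excess loss has a positive lower bound that depends on neither $n$ nor $\eta$.

2) In Theorem 4.3, we show that $n\ge C\log T$ preserves local linear convergence for $T$ iterations. The critical batch size is therefore $\Theta(\log T)$.

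3) In Corollary 5.1, we trace the failure to the router. With the experts fixed at their true values, a typical iterate among the first $T$ has router norm $T^{1+o(1)}$.

### 1.1 Related Work

Local convergence of EM for MoE goes back to Jordan and Xu [JX95]. Kunstner, Kumar and Schmidt [KKS21] identified EM with MD for exponential families, and [FMS24] extended this to MoE. Makkuva et al. [MVKO19] analyzed EM for a norm-constrained router after estimating the experts separately. Candocia, Varma and Davenport [CVD26] proved global convergence of population gradient EM for over-parameterized Gaussian-gated mixtures.

EM on fresh batches is the sample-splitting EM of Balakrishnan, Wainwright and Yu [BWY17]. Their guarantees use batches that grow like $\log T$, because of a union bound over iterations. Theorem 4.3 follows their method. A union bound only guards against an occasional bad batch, from which the algorithm might recover. Theorem 4.1 shows that for MoE the logarithm is needed even to keep a constant fraction of the iterates accurate.

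Online and mini-batch EM with decreasing step sizes are studied in [CM09, NFM20]. For softmax-gated MoE, Tran et al. [Tra+26] prove consistency of an incremental majorization-minimization method with decreasing steps, assuming that its iterates stay bounded. Constant-step results of the form (1) are known for stochastic gradient descent [DDB20] and, under a variance condition, for stochastic MD [DEH21]. Le Priol et al. [LKSL21] observed that existing analyses of stochastic MD miss even simple exponential families. To our knowledge, the instability proved here and the matching batch-size lower bound are new.

Our proof uses two classical ideas. One is Jacobi's representation of a least-squares solution as an average of interpolants (see [BT90]). The other is the use of fractional powers as Lyapunov functions for heavy-tailed walks (see [MPW16]).

## 2 Mixture of Experts

**Data Generation Model:** We use the symmetric mixture of linear experts (SymMoLinE) of [FMS24]. Let $\psi(u)=\log(1+e^u)$ and $\sigma=\psi'$. A sample is generated by

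$$x\sim\mathcal N(0,I_d),\qquad P(z\mid x)=\sigma(z\,w^*\!\cdot x)\ \ (z=\pm1),\qquad y=z\,\beta^*\!\cdot x+\varepsilon,$$

where $\varepsilon\sim\mathcal N(0,1)$ is independent of $(x,z)$. Only $(x,y)$ is observed. Throughout, $d\ge2$, $\beta^*\neq0$, and $w^*$ is arbitrary.

**Maximum Likelihood Loss:** For $\theta=(w,\beta)\in\mathbb R^{2d}$, the population negative log-likelihood is, up to a constant,

$$\mathcal L(\theta)=A(\theta)-\mathbb E\log\big(e^{w\cdot x+y\beta\cdot x}+e^{-y\beta\cdot x}\big),\qquad A(\theta)=\mathbb E\Big[\psi(w\cdot x)+\tfrac12(\beta\cdot x)^2\Big].\tag{2}$$

Its minimizers are $\pm\theta^*$. The function $A$ is the mirror map of [FMS24, Theorem 5.1].

## 3 Mini-Batch EM for Mixtures of Experts

At $\theta=(w,\beta)$, draw $n$ fresh samples, and let $X$ be the matrix with rows $x_i$. The posterior probability of $z_i=1$ is $\sigma(h_i)$, where

$$h_i=w\cdot x_i+\ell_i,\qquad \ell_i=2y_i\,\beta\cdot x_i .$$

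The M-step on this batch returns $\hat\theta=(\hat w,\hat\beta)$, with

$$\hat w=\arg\min_{w'}\sum_i\big[\psi(w'\cdot x_i)-\sigma(h_i)\,w'\cdot x_i\big],\qquad \hat\beta=(X^\top X)^{-1}\sum_i x_iy_i\tanh(h_i/2).\tag{3}$$

The labels $\sigma(h_i)$ lie strictly between $0$ and $1$, so $\hat\theta$ is almost surely finite and unique when $n\ge d$. The next iterate is

$$\theta^+=\theta+\eta(\hat\theta-\theta),\qquad \eta\in(0,1].\tag{4}$$

This defines a Markov chain $\theta^1,\theta^2,\dots$. The choice $\eta=1$ is plain mini-batch EM.

The MD interpretation holds on every batch. If $\hat{\mathcal L}$ and $\hat A$ are the empirical versions of (2), then $\hat\theta$ minimizes $\langle\nabla\hat{\mathcal L}(\theta),\cdot\rangle+D_{\hat A}(\cdot,\theta)$, where $D_{\hat A}$ is the Bregman divergence.

We also consider *router-only EM*, in which $\beta^1=\beta^*$ and $\hat\beta$ is replaced by $\beta^*$.

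## 4 Main Result

Our main theorem bounds the time spent in any bounded region that stays away from $\beta=0$.

**Theorem 4.1.** *There is $\gamma>0$, depending only on $d,\theta^*,\eta$, with the following property. For every $M\ge1$ there is $C=C(d,\theta^*,\eta,M)$ such that, for all $n\ge d+6$, all $\theta^1$ with $\|\beta^1\|\le M$, and all $\bar R,T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb P\Big(\|w^t\|\le\bar R,\ \ \tfrac1M\le\|\beta^t\|\le M\Big)\le e^{Cn}\Big(\frac{\bar R}{T}\Big)^{\gamma}.$$

*The same bound holds for router-only EM.*

*Proof sketch.* Suppose that $R=\|w\|$ is large. The M-step of the router then nearly interpolates the $d$ samples closest to the routing boundary. Interpolation divides by a random determinant, so the tail of the step decays like $1/s$.

Jumps shorter than $R$ are nearly balanced between the inward and outward directions. Longer jumps are not. An inward jump can reduce the norm by at most $R$. An outward jump can increase the margins of all other samples, which then offer almost no resistance. Outward jumps of length between $R$ and $KR$ add a term proportional to $\log K$ to the expected change in $R$. For large $K$ this term dominates, and $R^{1-\gamma}$ has positive drift.

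These estimates hold once $R$ exceeds a polynomial in $n$, with constants independent of $n$. A short sequence of atypical batches reaches that region with probability $e^{-O(n)}$. The full proof is in Appendices A–C. ∎

**Corollary 4.2.** *There is $c_0>0$, depending only on $d$ and $\theta^*$, for which the following holds. Fix $\eta$ and $\theta^1$, let $n\ge d+6$, and let $N_T$ count the $t\le T$ with $\mathcal L(\theta^t)-\mathcal L(\theta^*)\le c_0$.*

1) **Small Batches.** *If $n\le c\log T$, where $c>0$ depends only on $d,\theta^*,\eta,\theta^1$, then $\mathbb EN_T\le T^{1-\gamma/2}$.*

2) **Fixed Batches.** *For fixed $n$, $N_T/T\to0$ almost surely.*

3) **Stationary Laws.** *The only stationary distribution of (3)–(4) is the point mass at $\theta=0$.*

The long-run average excess loss is thus at least $c_0$ for every $n\ge d+6$ and every $\eta$. This rules out (1).

### 4.1 Convergence Guarantees for Logarithmic Batches

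Part 1 of the corollary is sharp up to the constant.

**Theorem 4.3.** *There are a neighborhood $\Theta$ of $\theta^*$ and constants $\kappa<1$ and $C$, depending only on $d,\theta^*,\eta$, such that the following holds. If $\theta^1\in\Theta$, $T\ge2$ and $n\ge C\log T$, then with probability at least $1-1/T$,*

$$\mathcal L(\theta^t)-\mathcal L(\theta^*)\le C\kappa^t+\frac{C\log T}{n}\qquad\text{for all }t\le T.$$

*The same holds for router-only EM.*

The proof is in Appendix D.

### 4.2 Discussion of Main Result

First, the failure occurs where the population theory is strongest. Appendix D shows that $\nabla^2\mathcal L(\theta^*)\succ0$. Hence $\mathcal L$ is locally strongly convex relative to $A$, which is the condition for a linear rate in [FMS24].

Second, using the population mirror map with a batch gradient is not an immediate remedy. The function $A$ grows only linearly in $w$, while $\nabla_w\hat{\mathcal L}(\theta^*)$ has unbounded support. That MD subproblem is therefore unbounded below with positive probability, already at $\theta^*$.

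Third, Theorem 4.1 leaves joint EM two ways to fail: the router diverges, or the experts approach $\beta=0$. We do not exclude the second. Section 5 shows that the first occurs on its own.

Finally, the lifetime of the good phase is exponential in $n$, so our results are consistent with the success of short runs with large batches. The constants are not optimized and depend on $d$. We do not treat decreasing step sizes, averaging across batches, or a bounded parameter set.

## 5 Special Case of Known Experts

When the experts are known, we can also determine the speed of divergence.

**Corollary 5.1.** *Run router-only EM with fixed $n\ge d+6$ from any $w^1$. Let $\hat t$ be uniform on $\{1,\dots,T\}$ and independent of the data. Then*

$$\mathbb P\big(\|w^{\hat t}\|\le uT\big)\le e^{Cn}u^\gamma\quad(u\ge1/T),\qquad \lim_{T\to\infty}\mathbb P\big(\|w^{\hat t}\|\ge T^{1+u}\big)=0\quad(u>0).$$

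The router therefore becomes a hard partition, although the data come from a soft one.

## 6 Conclusion

The Mirror Descent guarantees for population EM extend to mini-batches of size $n$ for $e^{\Theta(n)}$ iterations and no longer. Beyond that horizon almost all iterates are inaccurate, because the M-step of the router makes heavy-tailed outward jumps. The dependence of the critical batch size on the dimension, and the cases of logistic experts and of more than two experts, remain open.

---

# Appendix

### Notations

We write $[j]=\{1,\dots,j\}$, $R=\|w\|$ and $R^+=\|w^+\|$. Positive constants $c,C$ may change from line to line and never depend on $n$, $T$ or the current iterate. In Appendix A they depend only on $d,\theta^*,\eta$. Later they may also depend on $M$. Since $n\ge8$, constant factors can be absorbed into $n^C$.

Set $R_0=n^{C_0}$. The constant $C_0$ is chosen last, large enough that the finitely many inequalities of the form $n^CR^{-c}\le1$ used below hold for $R\ge R_0$. We call $\theta$ *regular* if $R\ge R_0$ and $\|\beta\|\le R^{1/4}$.

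Let $B(u,h)=\psi(u)-\psi(h)-\sigma(h)(u-h)\ge0$. Then $\hat w$ minimizes

$$F(w')=\sum_iB(w'\cdot x_i,h_i).$$

Since $e^{-|u|}/4\le\psi''(u)\le e^{-|u|}$, we have

$$\tfrac1{22}\,e^{-|h|}\min\{(u-h)^2,1\}\le B(u,h)\le e^{-m}(u-h)^2,\tag{5}$$

where $m$ is the distance from $0$ to the segment between $u$ and $h$.

## A One Step of the Router

### A.1 The M-Step as an Average of Interpolants

Rotate coordinates so that $w=Re_1$. The map $(x,z)\mapsto(-x,-z)$ preserves the law of a sample, its response, and the update (3). We may therefore give every $x_i$ a positive first coordinate. After sorting, write $x_i=(a_i/n,v_i)$ with $0<a_1<\dots<a_n$. The $v_i$ are i.i.d. standard Gaussian vectors, and the families $(a_i)$, $(v_i)$, $(\varepsilon_i)$ are independent. Define

$$r=R/n,\quad \xi_i=(a_i,v_i),\quad \hat w-w=(n\delta_1,\delta_\perp),\quad b=(\beta_1/n,\beta_\perp),\quad\rho=\|b\|.$$

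With $\delta=(\delta_1,\delta_\perp)$, we have

$$w\cdot x_i=ra_i,\qquad(\hat w-w)\cdot x_i=\delta\cdot\xi_i,\qquad\beta\cdot x_i=b\cdot\xi_i,\qquad \|\beta\|/n\le\rho\le\|\beta\|.$$

The letter $S$ denotes a $d$-element subset of $[n]$. Let $\Xi_S$ have rows $\xi_i$, $i\in S$, and let $\delta^S=\Xi_S^{-1}(\ell_i)_{i\in S}$. Write $\delta^0=\delta^{[d]}$.

For $\tau\in[0,1]$, let $\delta(\tau)$ be the step obtained when each $\ell_i$ is replaced by $\tau\ell_i$. It is continuous in $\tau$ by the implicit function theorem, with $\delta(0)=0$ and $\delta(1)=\delta$.

**Lemma A.1.** *We have $\delta(\tau)=\tau\sum_S\pi_S\delta^S$, for probability weights*

$$\pi_S\propto\det(\Xi_S)^2\prod_{i\in S}\omega_i,\qquad\omega_i=\psi''(ra_i+\zeta_i),\qquad|\zeta_i|\le\|\delta(\tau)\|\,\|\xi_i\|+|\ell_i|.$$

*Proof.* By the mean value theorem, the first-order condition reads $\sum_i\omega_i\xi_i(\delta(\tau)\cdot\xi_i-\tau\ell_i)=0$. Solve by Cramer's rule and expand both determinants by the Cauchy–Binet formula. ∎

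**Lemma A.2.** *For $m\ge1$ and $u>0$,*

$$\mathbb Ea_j^m\le C_mj^{2m},\qquad\mathbb P(a_j\le u)\le u^j/j!,\qquad\mathbb E(a_{d+1}-a_d)^{-1/2}\le C.$$

*Proof.* The half-normal law has a decreasing density bounded by $1$, and its hazard rate at $u$ lies in $[1/2,1+u]$. Rényi's representation of order statistics gives

$$a_j\le2n\sum_{i\le j}\frac{E_i}{n-i+1}\le2j\sum_{i\le j}E_i,$$

with $E_i$ standard exponential. This proves the first bound. The second is a union bound. The third follows from $\mathbb P(a_{d+1}-a_d\le u\mid a_d)\le u(1+a_d)$. ∎

Put

$$Z_j=1+\sum_{i\le j}(\|\xi_i\|+|\varepsilon_i|),\qquad Y_j=1+\|v_j\|+2\sum_{i\le d}\|\xi_i\|.$$

Then $\mathbb EZ_j^m\le C_mj^{3m}$ and $\mathbb EY_j^m\le C_m$. Also $|\ell_i|\le C\rho Z_j^2$ for $i\le j$.

Let $\Lambda_S$ be the volume spanned by the first $d-1$ columns of $\Xi_S$. Let $g_S$ be the component of the last column along their unit normal, so that $|\det\Xi_S|=|g_S|\Lambda_S$. The variable $g_S$ is standard normal. It is independent of the $\sigma$-field $\mathcal F_S$ generated by the $a_i$, the $\varepsilon_i$ and all remaining Gaussian coordinates.

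By Gram–Schmidt, $\Lambda_S$ is the norm of the first column, which is at least $a_2$, times independent chi variables with $2,\dots,d-1$ degrees of freedom. Hence, for $S\subseteq[j]$,

$$\mathbb E\Lambda_S^{-3/2}\le C,\qquad\|\delta^S\|\le\frac{C\rho Z_j^{d+1}}{|g_S|\Lambda_S}.\tag{6}$$

A superscript $\circ$ on $Z_j$ or $Y_j$ denotes its value with $g_S$ replaced by $0$. These versions are $\mathcal F_S$-measurable and satisfy the same moment bounds. When $|g_S|\le1$, they are within constant factors of the originals.

Call an index $j>d$ *$u$-close* if $a_j-a_d\le uY_j$. Let $W(u)$ be the maximum of $\|\delta^S\|$ over all $u$-close $j$ and all $S\subseteq[j]$. Set $W(u)=0$ if no index is $u$-close.

**Lemma A.3.** *For every $\theta$, every $s>0$ and every $u\in(0,1]$:*

a) $\mathbb P(\|\delta^0\|\ge s)\le C\rho/s$ *and* $\mathbb P(\|\delta\|\ge s)\le n^C\rho/s$.

b) $\mathbb P(W(u)>0)\le Cu^c$ *and* $\mathbb P(W(u)\ge s)\le Cu^c\rho/s+n^C(\rho/s)^{5/4}$.

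*Proof.* Fix $S\subseteq[j]$ and an event $E\in\mathcal F_S$. Integrating over $g_S$ in (6) and applying Hölder's inequality gives

$$\mathbb P\big(E,\ |g_S|\le1,\ \|\delta^S\|\ge s\big)\le\frac{C\rho}s\,\mathbb E\Big[\mathbf 1_E\frac{(Z_j^\circ)^{d+1}}{\Lambda_S}\Big]\le Cj^C\,\frac\rho s\,\mathbb P(E)^{1/6}.$$

Markov's inequality for $(Z_j^{d+1}/\Lambda_S)^{5/4}$ gives

$$\mathbb P\big(|g_S|>1,\ \|\delta^S\|\ge s\big)\le Cj^C(\rho/s)^{5/4}.$$

Part a) is trivial for $s<\rho$. Otherwise take $E$ to be the whole space and use $\|\delta\|\le\max_S\|\delta^S\|$.

For b), take $E=\{a_j-a_d\le CuY_j^\circ\}$, which holds whenever $j$ is $u$-close and $|g_S|\le1$. Lemma A.2 gives two bounds, the second for every $m$:

$$\mathbb P(E)\le\mathbb E\Big(\frac{CuY_j^\circ}{a_{d+1}-a_d}\Big)^{1/4}\le Cu^{1/4},$$

$$\mathbb P(E)\le\mathbb P(a_j\le j/6)+\mathbb P(a_d+CY_j^\circ\ge j/6)\le C_mj^{-m}.$$

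Thus $\mathbb P(E)\le C_mu^{1/8}j^{-m/2}$. The same argument bounds the probability that $j$ is $u$-close. Choose $m$ large, and sum over $j$ and over the at most $j^d$ sets $S\subseteq[j]$. ∎

### A.2 Short Jumps Are Balanced

In the rest of Appendix A, $\theta$ is regular and $\rho\ge r^{-2}$. In particular $r^{-2}\le\rho\le r^{1/3}$.

**Lemma A.4.** $\mathbb E\min\{\|\delta-\delta^0\|,r\}\le C\rho+n^C/r$.

*Proof.* Let $\mathcal E$ be the event that $Z_n\le r^{1/20}$ and $|\det\Xi_S|\ge r^{-2}$ for all $S$. By (6) and the moment bounds, $\mathbb P(\mathcal E^c)\le n^Cr^{-2}$. On $\mathcal E$ we have $|\ell_i|\le\sqrt r/4$ for all $i$. Moreover, all $\|\delta^S\|$ and all ratios of determinants are at most $r^C$.

We claim that on $\mathcal E$, if $\sqrt r\le s\le r/2$ and $\|\delta(\tau)\|\le s$, then

$$\|\delta(\tau)-\tau\delta^0\|\le2W(2s/r)+1/r.\tag{7}$$

Consider $S\ne[d]$ and let $j=\max S$. If $j$ is $(2s/r)$-close, then $\|\delta^S-\delta^0\|\le2W(2s/r)$. Otherwise pick $i\in[d]\setminus S$. Since $\|\xi_j\|+\|\xi_i\|\le(a_j-a_d)+Y_j-1$, the weights in Lemma A.1 satisfy

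$$\log\frac{\omega_j}{4\omega_i}\le-(r-s)(a_j-a_d)+s(Y_j-1)+\frac{\sqrt r}2\le-\frac{\sqrt r}2.$$

Comparing $S$ with $(S\setminus\{j\})\cup\{i\}$ gives $\pi_S\le r^Ce^{-\sqrt r/2}$. All such sets together contribute at most $1/r$, which proves (7).

Now work on $\mathcal E$ and let $m=\max\{\|\delta\|,\|\delta^0\|\}$. Call $s$ a *scale* if $s\in\{r/2,r/4,\dots\}$ and $s\ge\sqrt r$. At least one of three cases holds.

- *$s/2<m\le s$ for a scale $s$.* If no index is $(2s/r)$-close, then $\|\delta-\delta^0\|\le1/r$. Otherwise $\|\delta^0\|\le W(2s/r)$, and (7) gives $m\le3W(2s/r)+1/r$. Thus $W(2s/r)\ge s/8$, while $\|\delta-\delta^0\|\le2s$.
- *$m>r/2$.* Either $\|\delta^0\|\ge r/8$, or $\|\delta^0\|<r/8$ and $\|\delta(\tau)\|=r/2$ for some $\tau$. In the second case (7) gives $W(1)\ge r/8$.
- *$m\le\sqrt r$.* Then $\|\delta-\delta^0\|\le2\min\{W(u_0),\sqrt r\}+1/r$, where $u_0=2/\sqrt r$.

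By Lemma A.3, apart from the term $1/r$, the first two cases contribute at most

$$C\rho+C\sum_{\text{scales }s}s\,\mathbb P\big(W(2s/r)\ge s/8\big)\le C\rho+C\rho\sum_{\text{scales }s}\Big[(s/r)^c+n^C(\rho/s)^{1/4}\Big]\le C\rho.$$

The last step uses $\rho/\sqrt r\le r^{-1/6}$.

For the third case, integrate the tail of $W(u_0)$. Use the first bound of Lemma A.3b) below $\rho u_0^{-c/2}$ and the second above it. This gives

$$\mathbb E\min\{W(u_0),\sqrt r\}\le C\rho\big(u_0^{c/2}+u_0^c\log r+n^Cu_0^{c/8}\big)\le\rho.\qquad∎$$

Define the relative radial step $q=\eta\delta_1/r$, so that $R^+\ge(1+q)R$. Let $\bar q=\operatorname{clip}(q)$, where $\operatorname{clip}$ is the projection onto $[-1,1]$.

**Lemma A.5.** $|\mathbb E\bar q|+\mathbb E\bar q^{\,2}\le C\rho/r+n^Cr^{-2}$.

*Proof.* Both $\operatorname{clip}$ and its square are bounded and Lipschitz. By Lemma A.4 we may therefore replace $\delta$ with $\delta^0$. The second moment bound then follows by integrating Lemma A.3a).

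For the mean, take $S=[d]$, drop it from the notation, and condition on $\mathcal F$. The joint density of $g$ and $z=(z_1,\dots,z_d)$ is $\varphi(g)p_z(g)$. Here $\varphi$ is the standard normal density, and $p_z(g)=\prod_{i\le d}\sigma(z_iw^*\cdot x_i)$ is $C$-Lipschitz in $g$.

By Cramer's rule, $\eta\delta^0_1=N_z(g)/(g\Lambda)$ for a polynomial $N_z$. For $|g|\le1$ it satisfies $|N_z|+|N_z'|\le C\rho(Z_d^\circ)^{d+1}$. Hence, for $|g|\le1$,

$$\Big|p_z(g)\operatorname{clip}\frac{N_z(g)}{rg\Lambda}-p_z(0)\operatorname{clip}\frac{N_z(0)}{rg\Lambda}\Big|\le\frac{C\rho}r\,\frac{(Z_d^\circ)^{d+1}}{\Lambda}.$$

The second term on the left is odd in $g$, so it integrates to zero against $\varphi$ on $[-1,1]$. For $|g|>1$, (6) gives $|\delta_1^0|\le C\rho Z_d^{d+1}/\Lambda$. Take expectations and apply Hölder's inequality. ∎

### A.3 Long Outward Jumps

**Lemma A.6.** *For $r\le s\le r^2$, we have $\mathbb P(\delta_1\ge s)\ge c\rho/s$.*

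*Proof.* In this proof the samples are not sorted. The $\xi_i$ are then i.i.d., with density at least $c/n$ on any fixed bounded subset of $\{a>0\}$. Consider the following four conditions.

1. For $i<d$, $a_i\in[1,2]$ and $\|v_i-e_i\|\le c_1$. Also $v_d\in[1,2]^{d-1}$ and $|b\cdot\xi_1|\ge c_2\rho$.

We take $c_1$ small. Then the matrix with rows $v_1,\dots,v_{d-1}$ has an inverse of norm at most $2$, and $v_d=\sum_{i<d}\mu_iv_i$ with all $\mu_i\in[1/2,3]$. We take $c_2$ so small that the last requirement removes at most half of the volume available to $\xi_1$.

2. $a_d-\sum_{i<d}\mu_ia_i\in[\rho/(4s),\rho/(2s)]$.
3. $\ell_d-\sum_{i<d}\mu_i\ell_i\ge\rho$, and $|\varepsilon_i|\le C_1$ for $i\le d$.
4. For $j>d$, $a_j\ge C_2(1+\|v_j\|)$ and $|y_j|\le\sqrt r$.

Conditions 1 and 2 have joint probability at least $cn^{-d}\rho/s$. Given the $x_i$ and $z_i$, the expression in condition 3 is affine in the noise. Its coefficients and constant term are $O(\rho)$, and the coefficient of $\varepsilon_1$ is at least $c_2\rho$ in absolute value. So condition 3 has conditional probability at least $c$ when $C_1$ is large.

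Each $j>d$ satisfies condition 4 with probability at least $\max\{c,1-C/n\}$. Hence all of them do with probability at least $c$.

For large $C_2$, the first $d$ samples have the smallest values of $a_i$. The analogous events for the $\binom nd$ index sets are therefore disjoint, and their total probability is at least $c\rho/s$.

It remains to show that the conditions imply $\delta_1\ge s$. Every vector $\delta'$ satisfies

$$\delta'\cdot\xi_d-\sum_{i<d}\mu_i\,\delta'\cdot\xi_i=\delta_1'\Big(a_d-\sum_{i<d}\mu_ia_i\Big).\tag{8}$$

Hence the interpolant $\delta^0$ of the first $d$ samples has $\delta^0_1\in[2s,Cs]$. Its first $d-1$ equations give $\|\delta^0_\perp\|\le C\delta_1^0$. For large $C_2$ and $j>d$, it follows that $0\le\delta^0\cdot\xi_j\le Cr^2a_j$. Condition 4 also gives $|\ell_j|\le ra_j/2$.

Evaluate $F$ at the router corresponding to $\delta^0$. The first $d$ terms vanish, and by (5) each other term is at most $e^{-C_2r/3}$. Thus $F(\hat w)\le ne^{-C_2r/3}$.

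For $i\le d$ we have $|h_i|\le Cr$, with $C$ independent of $C_2$. For large $C_2$, the lower bound in (5) therefore gives $|\delta\cdot\xi_i-\ell_i|\le e^{-r}$. By (8), $|\delta_1-\delta_1^0|\le Ce^{-r}s/\rho\le s$. ∎

## B Time Spent at Large Router Norm

Let $c_*=\min\{\eta/40,\|\beta^*\|\}$, and define

$$\mathcal H=\{\theta\text{ regular}:R\ge2R_0\},\qquad\mathcal G=\{\theta\text{ regular}:\|\beta\|\ge c_*/\sqrt n\}.$$

For regular $\theta$,

$$q\ge-\tfrac\eta2\ \text{ and }\ \|\hat\beta\|\le\tfrac12R^{1/4}\quad\Longrightarrow\quad\|\beta^+\|\le(1-\tfrac\eta2)R^{1/4}\le(R^+)^{1/4}.\tag{9}$$

**Lemma B.1.** *a) For every $\theta$, $\mathbb E\|\hat\beta\|^6\le n^C$. b) If $\theta\in\mathcal H$, then with probability at least $1/2$ we have $\theta^+\in\mathcal G$ and $R^+\le2R$.*

*Proof.* a) This is trivial for router-only EM. For joint EM,

$$\|\hat\beta\|^2\le Q:=\Big(\sum_iy_i^2\Big)\operatorname{tr}(X^\top X)^{-1}.$$

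Each diagonal entry of $(X^\top X)^{-1}$ is the inverse of a chi-square variable with $n-d+1\ge7$ degrees of freedom. Its moments of any fixed order below $7/2$ are bounded uniformly in $n$. Hölder's inequality gives $\mathbb EQ^3\le n^C$.

b) By a) and Lemma A.3a), we have $\|\hat\beta\|\le R^{1/4}/2$ and $\|\delta\|\le r/2$, except with probability $n^CR^{-c}$. Then $R/2\le R^+\le2R$, and $\theta^+$ is regular by (9). This finishes the router-only case.

For joint EM, define $\tilde\beta$ by replacing $\tanh(h_i/2)$ with $\operatorname{sign}(w\cdot x_i)$ in (3). Except with probability $n^CR^{-c}$, we have $Q\le R$, and every sample satisfies $|w\cdot x_i|\ge R^{3/4}$ and $\|x_i\|,|y_i|\le R^{1/8}$. Each replacement then changes its factor by at most $1/R$, so $\|\hat\beta-\tilde\beta\|\le R^{-1/2}$.

Given the $x_i$ and $z_i$, the vector $\tilde\beta$ is Gaussian with covariance $(X^\top X)^{-1}$. Its first coordinate therefore has unconditional density at most $\sqrt n$. Consequently $\|(1-\eta)\beta+\eta\tilde\beta\|\ge2c_*/\sqrt n$ with probability at least $9/10$. The claim follows. ∎

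**Lemma B.2.** *There is $\gamma\in(0,1/2]$, depending only on $d,\theta^*,\eta$, such that for all $T\ge1$ and $\|\beta^1\|\le M$,*

$$\Sigma_T:=\sum_{t\le T}\mathbb E\big[\|w^t\|^{-\gamma};\ \theta^t\in\mathcal H\big]\le n^CT^{1-\gamma}.$$

*Proof.* The claim is immediate for $T<R_0$, so assume $T\ge R_0$. With $\alpha=1-\gamma$, define

$$V(R)=(R^{-1}+T^{-1})^{-\alpha},\qquad U(\theta)=\Big(V(R)\,\mathbf 1\{\|\beta\|\le R^{1/4}\}-V(2R_0)\Big)_+ .$$

Then $0\le U\le T^\alpha$, and $U$ vanishes outside $\mathcal H$. Write $\mathcal D(\theta)=\mathbb EU(\theta^+)-U(\theta)$ for the drift.

**Part a): Choice of $\gamma$.** Let $\theta\in\mathcal H$ and $\lambda=R/(R+T)$. Set

$$f(u)=\Big(\frac{1+u}{1+\lambda u}\Big)^\alpha\ \text{ for }u\ge-\tfrac\eta2,\qquad f(u)=0\ \text{ otherwise}.$$

For $u\ge-\eta/2$ this equals $V((1+u)R)/V(R)$. The function $f$ is nondecreasing, and $0\le f'(0)\le1$. Its second derivative on $[-\eta/2,1]$ is bounded uniformly in $\alpha$ and $\lambda$. Hence, for any constant $K\ge1$,

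$$f(\min\{q,K\})\ge1+f'(0)\bar q-C\bar q^{\,2}+\int_1^Kf'(u)\,\mathbf 1\{q\ge u\}\,du.$$

By (9), whenever $\|\hat\beta\|\le R^{1/4}/2$ we have $U(\theta^+)+V(2R_0)\ge V(R)f(\min\{q,K\})$. The exceptional event has probability at most $n^CR^{-3/2}$ by Lemma B.1a), and $f(K)\le1+K$. If $\rho\ge r^{-2}$, Lemmas A.5 and A.6 now give

$$\mathcal D(\theta)\ge V(R)\Big[\Big(c_3\int_1^K\frac{f'(u)}u\,du-C_3\Big)\frac\rho r-n^CR^{-3/2}\Big].\tag{10}$$

Here $c_3$ and $C_3$ depend only on $d,\theta^*,\eta$.

If $\rho<r^{-2}$, Lemma A.3a) gives $\mathbb E|\bar q|\le n^C(\rho/r)^{1/2}\le n^CR^{-3/2}$. So (10) holds in this case too, after enlarging its error term.

At $\alpha=1$ and $\lambda=0$, the integral equals $\log K$. Fix $K$ with $c_3\log K\ge C_3+2$. By continuity, we can fix $\gamma\in(0,1/2]$ and $\lambda_0\in(0,1)$ so that the coefficient of $\rho/r$ in (10) is at least $1$ for all $\lambda\le\lambda_0$. For every $\lambda$ it is at least $-C_3$.

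**Part b): A global drift bound.** We claim that for every $\theta$,

$$\mathcal D(\theta)\ge\frac c{\sqrt n}R^{-\gamma}\mathbf 1_{\mathcal G}-n^CR_0^{-1/2}R^{-\gamma}\mathbf 1_{\mathcal H}-Cn\|\beta\|T^{-\gamma}.\tag{11}$$

Recall that $\|\beta\|/R\le\rho/r\le n\|\beta\|/R$. There are four cases.

- If $\theta\in\mathcal H$ and $R\le\lambda_0T$, use (10) and $R^\alpha/2\le V(R)\le R^\alpha$.
- If $\theta\in\mathcal H$ and $R>\lambda_0T$, use (10) and $R^{-\gamma}\le CT^{-\gamma}$. On $\mathcal G$, the first term of (11) is absorbed by the last.
- If $\theta\in\mathcal G\setminus\mathcal H$, then $U(\theta)=0$. By Lemmas A.6 and B.1a), with probability at least $c/(\sqrt nR)$ we have $q\ge3$ and $\|\hat\beta\|\le R^{1/4}/2$. On that event $U(\theta^+)\ge V(4R_0)-V(2R_0)\ge cR^\alpha$.
- For all other $\theta$, we have $U(\theta)=0$ and so $\mathcal D(\theta)\ge0$.

**Part c): Summation.** Lemma B.1b) gives

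$$\sum_{t\le T}\mathbb E\big[\|w^t\|^{-\gamma};\ \theta^t\in\mathcal G\big]\ge\frac{\Sigma_T-1}4.$$

Lemma B.1a) and (4) give $\mathbb E\|\beta^t\|\le\max\{M,n^C\}$. The expected drifts telescope to at most $T^\alpha$. Summing (11) therefore yields

$$\frac{c\,(\Sigma_T-1)}{4\sqrt n}-n^CR_0^{-1/2}\,\Sigma_T\le n^CT^{1-\gamma}.$$

For large $C_0$, this proves the lemma. ∎

## C Reaching a Large Router Norm

### C.1 An Escape Path of Probability $e^{-O(n)}$

**Lemma C.1.** *Suppose $1/M\le\|\beta\|\le M$ and $R<2R_0$. With probability at least $e^{-Cn}$, the chain started at $\theta$ visits $\mathcal H\cap\{\|w\|\le(2R_0)^6\}$ within $C\log n$ steps.*

*Proof.* Let $R_1\ge M^4$ be a large constant. Call $\theta$ a *rung* if $R\ge R_1$ and $1/R\le\|\beta\|\le R^{1/4}$. We use repeatedly that the density of $(x,y)$ is bounded below on bounded sets. For router-only EM, the required bounds on $\beta^+$ hold automatically.

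**Part a): From one rung to the next.** We show that from a rung, with probability at least $R^{-C}\exp(-CnR^{-1/8})$, the next iterate is a rung with $R^4\le R^+\le R^6$.

Take $w=Re_1$. Choose a unit vector $\nu$ with $\|\nu-e_1\|\le1/R$ whose angle with the line through $\beta$ is at least $1/R$. Choose an orthonormal basis $p_1,\dots,p_{d-1}$ of $\nu^\perp$ with $\beta\cdot p_1\ge\|\beta\|/(2R)$. Note that $|w\cdot p_j|\le1$ for $j<d$.

Put $p_d=p_1+R^{-8}\nu$. Set $\bar y_j=0$ for $j<d$, and define $\bar y_d\in(0,1)$ by $2\bar y_d\,\beta\cdot p_d=R^{-3}$. The router $w^\dagger=w+R^5\nu$ then fits the posterior logits of all $d$ points $(p_j,\bar y_j)$ exactly.

Let $k=\lceil n/R\rceil$, so that $(d+1)k\le n$. Require the following of the batch.

- For each $j\le d$, a designated group of $k$ samples lies within $R^{-10}$ of $(p_j,\bar y_j)$.
- Another $k$ samples, the *anchors*, have $\|x-\nu\|\le R^{-10}$ and $y\in[0,3]$.
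- Every other sample satisfies $|e_1\cdot x|\ge R^{-1/4}(1+\|x\|^2+y^2)$.

A sample violates the last inequality with probability at most $CR^{-1/8}$. So this event has probability at least $R^{-Ck}\exp(-CnR^{-1/8})$.

The anchors also satisfy the last inequality. It implies $\|x\|,|y|\le R^{1/4}$. It also implies that $h$ and $w^\dagger\cdot x$ have the sign of $e_1\cdot x$ and absolute value at least $\sqrt R$. In the $d$ designated groups, $|h_i|\le2$ and $|w^\dagger\cdot x_i-h_i|\le2R^{-5}$. By (5) and $n\le kR$,

$$F(\hat w)\le F(w^\dagger)\le4dkR^{-10}+nR^{11}e^{-\sqrt R}\le CkR^{-10}.$$

By (5) again, each designated group contains a sample with $|(\hat w-w^\dagger)\cdot x_i|\le CR^{-5}$. These $d$ samples form a matrix with least singular value at least $cR^{-8}$. Hence $\|\hat w-w^\dagger\|\le CR^3$, and $R^4\le R^+\le R^6$.

Next, $(k/2)I\preceq X^\top X\preceq n\sqrt R\,I$. Thus $\|\hat\beta\|\le\sqrt{2n/k}\,R^{1/4}\le R$, and so $\|\beta^+\|\le(R^+)^{1/4}$.

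For the lower bound on $\|\beta^+\|$, fix everything except the anchor responses. Take any response vector in $[0,1]^k$ and add $2$ to each entry. This changes $\sum_ix_iy_i\tanh(h_i/2)$ by at least $k/2$, so it changes $\hat\beta$ by at least $R^{-3/2}/2$. At least one of the two response vectors therefore gives $\|\beta^+\|\ge R^{-4}\ge1/R^+$.

The successful responses thus have Lebesgue measure at least $1$ in $[0,3]^k$, and conditional probability at least $c^k$. Since $k\le1+n/R$, Part a) follows.

**Part b): Reaching the first rung.** If $R\ge R_1$, the starting point is already a rung. Otherwise let $H$ be a large constant, $J=3M/\eta$, and $w^\dagger=w+2H\beta$. Choose an orthonormal basis $p_1,\dots,p_d$ with $w^\dagger\cdot p_j=\|w^\dagger\|/\sqrt d$ for all $j$. Split the batch into $d$ groups, each of size at least $n/(2d)$.

Suppose first that every sample in group $j$ equals $(Hp_j/J,\,H)$. Then $\hat w=w^\dagger$ and $\hat\beta=J\tanh(h/2)\sum_jp_j$, where $h=H\|w^\dagger\|/(J\sqrt d)$.

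Now let each sample move by at most a small $\zeta$. Then $F(w^\dagger)\le Cn\zeta^2$, so the argument of Part a) gives $\|\hat w-w^\dagger\|\le C\zeta$. The vector $\hat\beta$ is a smooth function of empirical averages, and it also moves by at most $C\zeta$. These constants depend on $H$ but not on $n$.

Choose $H$ large and then $\zeta$ small. We obtain

$$\eta H/M\le R^+\le4HM,\qquad1\le\|\beta^+\|\le M+J\sqrt d+1.$$

The bounds on $\|\beta^+\|$ do not depend on $H$, so $\theta^+$ is a rung. This event has probability at least $e^{-Cn}$.

**Part c): Concatenation.** Repeat Part a) until the router norm reaches $2R_0$. This takes at most $C\log n$ steps and ends in the required set. Step $j\ge0$ starts at a norm between $R_1^{4^j}$ and $2R_0$. The total probability is therefore at least

$$\exp\Big(-Cn-C\log^2n-Cn\sum_{j\ge0}R_1^{-4^j/8}\Big)\ge e^{-Cn}.\qquad∎$$

### C.2 Proof of Theorem 4.1

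Let $E_t=\{1/M\le\|\beta^t\|\le M\}$, and take $R_0\ge M^4$. On $E_t\cap\{\|w^t\|\ge2R_0\}$ we have $\theta^t\in\mathcal H$. Lemma B.2 gives

$$\sum_{t\le T}\mathbb P\big(E_t,\ 2R_0\le\|w^t\|\le\bar R\big)\le\bar R^\gamma\,\Sigma_T\le n^C\bar R^\gamma T^{1-\gamma}.$$

Let $m=\lceil C\log n\rceil$ bound the number of steps in Lemma C.1. By that lemma and the Markov property,

$$e^{-Cn}\sum_{t\le T}\mathbb P\big(E_t,\ \|w^t\|<2R_0\big)\le m\,(2R_0)^{6\gamma}\,\Sigma_{T+m}\le n^CT^{1-\gamma}.$$

Multiply the second bound by $e^{Cn}$, add the first, and divide by $T$. ∎

### C.3 Proofs of the Corollaries

*Proof of Corollary 4.2.* We first show that $\mathcal L(\theta_k)\to\mathcal L(\theta^*)$ forces a subsequence of $\theta_k$ to converge to $\pm\theta^*$. By Pinsker's inequality, along a subsequence the conditional laws of $y$ converge in total variation for almost every $x$. Under $\theta_k$, the law of $|y|$ given $x$ is that of $|\mathcal N(\beta_k\cdot x,1)|$. Hence $|\beta_k\cdot x|\to|\beta^*\cdot x|$ for almost every $x$.

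After passing to a further subsequence and possibly changing the sign of $\theta_k$, we get $\beta_k\to\beta^*$. Convergence of $P(y>0\mid x)$ then gives $\sigma(w_k\cdot x)\to\sigma(w^*\cdot x)$ for almost every $x$. So $w_k\to w^*$.

It follows that, for some $c_0>0$, excess loss at most $c_0$ implies distance at most $\|\beta^*\|/2$ from $\pm\theta^*$. Theorem 4.1, with suitable constants $M$ and $\bar R$, now gives $\mathbb EN_T\le e^{Cn}T^{1-\gamma}$. This proves 1).

For fixed $n$, the same bound gives $\sum_k\mathbb EN_{2^k}/2^k<\infty$. Since $N_T$ is nondecreasing, 2) follows.

For 3), let $\Pi$ be a stationary law and start the chain from it. Letting $T\to\infty$ in Theorem 4.1 gives

$$\Pi\big(\|w\|\le\bar R,\ 1/M\le\|\beta\|\le M\big)\le\Pi(\|\beta\|>M).$$

Let $\bar R,M\to\infty$ to obtain $\Pi(\beta\ne0)=0$. From $(w,0)$ with $w\ne0$, the next iterate has $\beta^+\ne0$ almost surely. So $\Pi$ is concentrated at $\theta=0$, which is a fixed point of (4). ∎

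*Proof of Corollary 5.1.* The first bound is Theorem 4.1 with $\bar R=uT$ and $M=\max\{\|\beta^*\|,1/\|\beta^*\|\}$.

For the second, Lemma A.3a) gives $\mathbb P(\|\hat w-w\|\ge s)\le n^C/s$ uniformly in $w$. For $0<a<1$, subadditivity of $s\mapsto s^a$ then gives $\mathbb E\|w^t-w^1\|^a\le C_{n,a}\,t$. Choose $a$ with $a(1+u)>1$ and apply Markov's inequality. ∎

## D Convergence with Logarithmic Batches

*Proof of Theorem 4.3.*

**Part a): Population contraction.** By (2), $A-\mathcal L$ is convex, so $\nabla^2\mathcal L\preceq\nabla^2A$. At $\theta^*$, the Hessian of $\mathcal L$ is the Fisher information. The score in a direction $(w',\beta')$ is

$$\big(\sigma(h)-\sigma(w^*\!\cdot x)\big)\,w'\cdot x+\big(y\tanh(h/2)-\beta^*\!\cdot x\big)\,\beta'\cdot x,\qquad h=w^*\!\cdot x+2y\,\beta^*\!\cdot x.$$

Suppose it vanishes identically. Letting $y\to\infty$ where $\beta^*\cdot x\ne0$ shows that $\beta'=0$, and then $w'=0$. Thus $\nabla^2\mathcal L(\theta^*)\succ0$.

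The population EM map satisfies $\nabla A(\mathsf{EM}(\theta))=\nabla A(\theta)-\nabla\mathcal L(\theta)$. By the inverse function theorem it is continuously differentiable near its fixed point $\theta^*$. The damped map has Jacobian $I-\eta(\nabla^2A)^{-1}\nabla^2\mathcal L$ there. This matrix is self-adjoint for the inner product defined by $\nabla^2A(\theta^*)$, and its eigenvalues lie in $[0,1)$. In the corresponding norm, the damped map is therefore a contraction with some factor $\kappa<1$ on a ball $\Theta$ around $\theta^*$.

**Part b): Sampling error.** Fix $\theta\in\Theta$. The vector $\hat\theta$ minimizes the convex batch surrogate, whose Hessian is $\nabla^2\hat A$. The gradient of this surrogate at $\mathsf{EM}(\theta)$ is an average of $n$ independent centered vectors. Their norms are at most $C(1+\|x_i\|^2+y_i^2)$, so they are uniformly subexponential. By Bernstein's inequality, for $u\le1$ the gradient has norm at most $u$, except with probability $Ce^{-cnu^2}$.

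On the unit ball around $\mathsf{EM}(\theta)$, both blocks of the block-diagonal matrix $\nabla^2\hat A$ dominate $\frac cn\sum_ix_ix_i^\top\mathbf 1\{\|x_i\|\le1\}$. By Hoeffding's inequality, this matrix dominates a positive constant times $I$, except with probability $Ce^{-cn}$. Hence, for small $u$,

$$\mathbb P\big(\|\hat\theta-\mathsf{EM}(\theta)\|>Cu\big)\le Ce^{-cnu^2}.$$

Take $u=C\sqrt{(\log T)/n}$ so that this probability is at most $T^{-2}$. When $n$ is a sufficiently large multiple of $\log T$, an error of size $Cu$ cannot move a contracted iterate out of $\Theta$. Induction and a union bound then show that, with probability at least $1-1/T$,

$$\|\theta^t-\theta^*\|\le C\kappa^t+Cu\qquad\text{for all }t\le T.$$

Finally, $\mathcal L(\theta)-\mathcal L(\theta^*)\le C\|\theta-\theta^*\|^2$ on $\Theta$, which gives the claim. For router-only EM, apply the same argument to the $w$ block. ∎
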